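\documentclass[a4paper,pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cACE}{\mathrm{cACE}^{*}}
\newcommand{\qACE}{\mathrm{qACE}}

\begin{document}
\title{A criterion for quantum violations of causal bounds with a binary instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instrumental variable lets one bound the average causal effect of a treatment on an outcome from observations alone. Gachechiladze, Miklin and Chaves showed that every pure entangled state, acting as the common cause, violates these bounds, whereas some mixed entangled states do not. Which mixed states do? We answer this question for a binary instrument, where the observed data always admit a classical explanation. Allowing shared classical randomness and an outcome with at least three values, we prove that a state of any dimension violates the classical bound if and only if it violates the Clauser--Horne--Shimony--Holt (CHSH) inequality. This holds for any number of treatments, and the violation can be obtained with a true effect of exactly zero. When all variables are binary, a CHSH violation is not enough, and we find the exact violation for two-qubit states with maximally mixed marginals. For larger instruments and a binary outcome, CHSH is again the criterion in two cases: for all states if the treatment is binary, and for any number of treatments if the state is a two-qubit state that is maximally mixed on the side of the outcome. The criterion fails with four instrument values and three outcomes, where a bound entangled state violates the bound.
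\end{abstract}

\maketitle

\emph{Introduction--} How strongly one variable acts on another cannot be read from their correlation when they share a hidden cause. An instrumental variable gives partial access to this information: it yields bounds on the average causal effect (ACE) that need neither an intervention nor a model of the mechanisms~\cite{Balke}. The bounds do presume that the hidden cause is classical. Gachechiladze, Miklin and Chaves~\cite{GMC} proved that every pure entangled state violates them, already when all variables are binary, and the effect has since been observed~\cite{Agresti}. With a binary instrument the observed data give no warning of this failure, since they violate no Bell-type inequality~\cite{Pearl,Bonet,Henson}. Such inequalities can be violated only once the instrument has three values~\cite{Chaves18}.

For mixed states, Ref.~\cite{GMC} showed that entanglement is necessary and not sufficient, which leaves the dividing line undetermined. Several works connect the instrumental scenario with the CHSH inequality~\cite{CHSH}. Van Himbeeck \emph{et al.}~\cite{VanH} turn a CHSH violation into a violation of an instrumental inequality by adding a third instrument value. Miklin \emph{et al.}~\cite{Miklin} find quantum violations of causal bounds for three-valued instruments. Closest to our work, Poderini \emph{et al.}~\cite{Poderini} show that, for binary treatment and outcome, the joint table of observational and interventional probabilities is classical exactly when the CHSH inequalities hold. A nonclassical table, however, need not make the classical analysis overestimate the ACE, and we will see that the two properties select different states. The causal influence needed to simulate a CHSH violation has also been computed~\cite{Chaves15,Ringbauer}, but in the Bell scenario, where both parties have a free input.

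Here we locate the dividing line for a binary instrument. For every state, every number of treatments and at least three outcomes, and with shared randomness allowed, the largest violation of the causal bound lies between two positive multiples of the largest CHSH violation. We then show that the third outcome is needed, and we examine how far the criterion extends to larger instruments.

\emph{Causal bounds and their violation--} The instrument $X$, the treatment $A$ and the outcome $B$ take $k_X,k_A,k_B\geq2$ values, all finite. We call this the scenario $(k_X,k_A,k_B)$. A classical model specifies the observed behaviour and the do-probabilities as
\begin{equation}
p(a,b|x)=\sum_\lambda p(\lambda)p(a|x,\lambda)p(b|a,\lambda),\qquad
p(b|do(a))=\sum_\lambda p(\lambda)p(b|a,\lambda).
\end{equation}
Its causal effect is
\begin{equation}\label{eq:ace}
\mathrm{ACE}=\max_{a,a',b}\big[p(b|do(a))-p(b|do(a'))\big].
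\end{equation}
If a behaviour has a classical model, we write $\cACE$ for the smallest ACE among all its classical models. This is the best lower bound that classical reasoning can draw from the data.

In a quantum experiment, Alice and Bob measure a state $\rho$ with POVMs $\{M^x_a\}_a$ and $\{N^a_b\}_b$, and
\begin{equation}\label{eq:quantum}
p(a,b|x)=\mean{M^x_a\otimes N^a_b},\qquad p(b|do(a))=\mean{\id\otimes N^a_b}.
\end{equation}
Unlike Ref.~\cite{GMC}, we always allow a classical common cause alongside $\rho$. That is, the POVMs may depend on shared randomness, and $\mean{\cdot}$ includes the average over it. The value of Eq.~\eqref{eq:ace} for these do-probabilities is the true effect, $\qACE$. In a given scenario we define
\begin{equation}
v(\rho)=\sup\,(\cACE-\qACE)\geq0,
\end{equation}
where the supremum runs over those experiments on $\rho$ whose behaviour has a classical model. The state \emph{violates the causal bound} if $v(\rho)>0$. We compare $v(\rho)$ with the CHSH value
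\begin{equation}\label{eq:S}
S(\rho)=\sup\,\mean{(A_0+A_1)\otimes B_0+(A_0-A_1)\otimes B_1}.
\end{equation}
The supremum is over observables with spectrum in $[-1,1]$. Thus $S(\rho)\geq2$, and $\rho$ violates CHSH when $S(\rho)>2$.

\emph{Quantum common causes with a binary instrument--} Our main result is proved in Appendix~\ref{app:1}.

\begin{result}\label{res:1}
Let $k_X=2$, $k_A\geq 2$ and $k_B\geq3$. For every bipartite state $\rho$, of any dimension,
\begin{equation}\label{eq:main}
\frac{S(\rho)-2}{6}\;\leq\; v(\rho)\;\leq\;(k_A-1)\,\frac{S(\rho)-2}{4}.
\end{equation}
In particular, $\rho$ violates the causal bound if and only if it violates CHSH. The lower bound is obtained from experiments with $\qACE=0$. The upper bound also holds for $k_B=2$.
\end{result}

Every pure entangled state violates CHSH~\cite{Gisin}, so the pure states of Ref.~\cite{GMC} fall inside this class. Any state in the class produces data that pass every classical test and classically certify a causal effect, although intervening on the treatment leaves the distribution of the outcome unchanged. Conversely, a state that satisfies CHSH cannot mislead an analysis with a binary instrument, however many treatments and outcomes are recorded.

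The third outcome cannot be dropped. For two qubits, let $t_1\geq t_2$ be the two largest singular values of the matrix $T_{ij}=\tr[\rho\,\sigma_i\otimes\sigma_j]$. The Horodecki criterion states that $S(\rho)>2$ if and only if $t_1^2+t_2^2>1$~\cite{Horodecki}. In Appendix~\ref{app:2} we derive its counterpart for the scenario of Ref.~\cite{GMC}.

\begin{result}\label{res:2}
In the scenario $(2,2,2)$, a two-qubit state violates the causal bound if
\begin{equation}\label{eq:crit}
t_1^2+t_2^2>1+(1-t_1)(1+t_2).
\end{equation}
If both marginals are maximally mixed, this condition is also necessary, and
\begin{equation}\label{eq:value}
v(\rho)=\frac{3}{16}\max\Big\{0,\;t_1-t_2+\sqrt{9t_1^2+6t_1t_2+9t_2^2}-4\Big\}.
\end{equation}
In any dimension, $S(\rho)>12/5$ is sufficient for a violation.
\end{result}

Pure entangled two-qubit states have $t_1=1$ and $t_2>0$, so they satisfy Eq.~\eqref{eq:crit}. For a maximally entangled state, Eq.~\eqref{eq:value} returns the violation $3(\sqrt6-2)/8$ and the white-noise tolerance $1-\sqrt{2/3}\approx0.184$ found in Ref.~\cite{GMC}. By Result~\ref{res:1}, a third outcome raises this tolerance to $1-1/\sqrt2\approx0.293$, with the instrument and the treatment still binary.

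\emph{Quantum common causes with larger instruments--} If the outcome is binary, a third instrument value can take the place of the third outcome. The next result is proved in Appendix~\ref{app:3}.

\begin{result}\label{res:3}
Let $k_X\geq3$ and $k_B=2$. Then $v(\rho)\geq(S(\rho)-2)/6$ for every state, again from experiments with $\qACE=0$. Moreover, $\rho$ violates the causal bound if and only if it violates CHSH in each of the following cases:
\begin{itemize}
\item[(i)] $k_A=2$ and $\rho$ is arbitrary;
\item[(ii)] $k_A$ is arbitrary and $\rho$ is a two-qubit state with $\rho_B=\id/2$.
\end{itemize}
\end{result}

Necessity in case (i) also follows from Ref.~\cite{Poderini}. Case (ii) is the harder one, as both parties may use arbitrarily many measurements. We settle it with an explicit classical model that is adapted to $T$ and covers the whole region $t_1^2+t_2^2\leq1$.

When neither the instrument nor the outcome is binary, the criterion can fail. States with positive partial transpose satisfy CHSH~\cite{WW}, but some of them violate another Bell inequality~\cite{VB,YuOh}. In Appendix~\ref{app:4} we convert that violation into a causal one.

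\begin{result}\label{res:4}
There is a two-qutrit state with positive partial transpose that violates the causal bound in the scenario $(4,2,3)$, with $\qACE=0$.
\end{result}

\emph{Discussion--} For a binary instrument and at least three outcomes, the states that make classical inference overestimate the ACE are exactly the CHSH-violating ones. Known facts about CHSH therefore carry over to this setting. Every incompatible pair of two-outcome POVMs can violate CHSH~\cite{Wolf}, and our construction uses the given measurements up to relabelling. Hence every such pair can produce a violation in the scenario $(2,2,3)$, whereas Ref.~\cite{GMC} obtained one in $(2,2,2)$ for projective qubit measurements. Likewise, by Ref.~\cite{MLD}, every finite-dimensional entangled state $\rho$ has a partner $\rho'$ such that no local filtering of $\rho'$ violates the causal bound with a binary instrument, while some local filtering of $\rho\otimes\rho'$ does.

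Two questions remain open here. In the scenario $(2,2,2)$ our explicit criterion is exact only for two qubits with maximally mixed marginals. We also do not know whether the assumption on $\rho_B$ in Result~\ref{res:3}(ii) can be removed.

\section*{Appendix}
Sections~\ref{app:1}--\ref{app:4} prove the four results in order.

\noindent\textbf{Notation.} A classical model can be taken to be deterministic. Its hidden variable then fixes a treatment for each $x$ and an outcome $\lambda_a$ for each $a$. We write $\mu$ for the distribution of $(\lambda_a)_a$, so that $p(b|do(a))=\mu(\lambda_a=b)$. A \emph{box} is a product $V=\prod_aV_a$ of nonempty sets of outcomes, and
\[
u_x(V)=\sum_a\sum_{b\in V_a}p(a,b|x).
\]
We write $(t)_+=\max\{t,0\}$ and omit $\otimes$ where no confusion can arise. Classical and quantum experiments both obey
\begin{equation}\label{eq:natural}
p(a,b|x)\leq p(b|do(a)).
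\end{equation}
We use the weighted form of Hall's theorem~\cite{Strassen}: two measures of equal mass on finite sets can be coupled along a given relation if and only if no subset of the first set has more mass than the set of its neighbours. The following consequence is known~\cite{RR,Song}.

\begin{lemma}\label{lem:hall}
A behaviour has a classical model with a given $\mu$ if and only if $\mu(V)\leq u_x(V)$ for all $x$ and all boxes $V$.
\end{lemma}
\begin{proof}
For each $x$ we must couple $p(\cdot,\cdot|x)$ with $\mu$ along the relation $\lambda_a=b$. The set $\{(a,b):b\notin V_a\}$ has mass $1-u_x(V)$, and its neighbours form the complement of $V$. Any other set of pairs contains all outcomes of some treatment, so every $\lambda$ is its neighbour.
\end{proof}

\subsection{Proof of Result~\ref{res:1}}\label{app:1}
Consider a quantum experiment with $k_X=2$. Abbreviate $p_x(a,b)=p(a,b|x)$, $q(a,b)=p(b|do(a))$ and $s=p_0+p_1$. Define
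\begin{equation}
\ell_a=\sum_b|p_0(a,b)-p_1(a,b)|,\qquad h_a=1-\sum_b|s(a,b)-q(a,b)|.
\end{equation}

\begin{lemma}\label{lem:model}
We have $\ell_a\leq h_a$ for all $a$. Let $a^*$ maximize $\ell_a$, and put
\[
\delta=\tfrac12\Big(\ell_{a^*}-\sum_{a\neq a^*}h_a\Big)_+ .
\]
Then the behaviour has a classical model whose do-distributions differ from the true ones by total variation distances that sum to $\delta$. For the treatment $a^*$ the distance is zero.
\end{lemma}

\begin{proof}
We will choose numbers $0\leq o(a,b)\leq\min\{p_0(a,b),p_1(a,b)\}$, to be the probabilities that both instrument values lead to the pair $(a,b)$. Put $\nu_a=\sum_b[s(a,b)-2o(a,b)]$. By Eq.~\eqref{eq:natural}, the three choices
\[
\min\{p_0,p_1\}\;\geq\; o^*:=(s-q)_+\;\geq\;0
\]
are ordered as shown. They give $\nu_a=\ell_a$, $\nu_a=h_a$ and $\nu_a=\sum_bs(a,b)$, respectively. Hence $\ell_a\leq h_a$.

Start from $o=\min\{p_0,p_1\}$, and keep this choice if $\ell_{a^*}\leq\sum_{a\neq a^*}\ell_a$. Otherwise lower the entries with $a\neq a^*$ continuously, first all to $o^*$ and then all to $0$, and stop when $\sum_{a\neq a^*}\nu_a=\ell_{a^*}$. This point is reached, because $s+|p_0-p_1|\leq2q$ implies
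\[
\ell_{a^*}\leq2-\sum_bs(a^*,b)=\sum_{a\neq a^*}\sum_bs(a,b).
\]
In either case $\nu_{a^*}$ is the largest of the $\nu_a$, and
\begin{equation}\label{eq:polygon}
\nu_a\leq\tfrac12\sum_{a'}\nu_{a'}\quad\text{for all }a,\qquad\sum_{a,b}\big(o^*(a,b)-o(a,b)\big)_+=\delta .
\end{equation}

The remainders $r_x=p_x-o$ both have mass $R=\frac12\sum_a\nu_a$. We claim that they can be coupled so that the two treatments always differ. A set of pairs that involves two treatments has every pair as a neighbour. For a set within one treatment $a$, Hall's condition follows from $\sum_br_0(a,b)\leq R-\sum_br_1(a,b)$, which is the first part of Eq.~\eqref{eq:polygon}. This proves the claim.

Adding the mass $o$ on the diagonal gives random pairs $(a_0,b_0)$ and $(a_1,b_1)$ with laws $p_0$ and $p_1$, such that $a_0=a_1$ implies $b_0=b_1$. Let the treatment under $x$ be $a_x$, and set $\lambda_{a_x}=b_x$. This is consistent and reproduces the behaviour.

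So far $\lambda_a$ has been set to $b$ with probability $m(a,b)=s(a,b)-o(a,b)$. It is still unassigned with probability $\sum_b(q-m)\leq\sum_b(q-m)_+$. We can therefore complete it by giving each $b$ an additional mass of at most $(q-m)_+$. The law of $\lambda_a$ is then at total variation distance $\sum_b(m-q)_+=\sum_b(o^*-o)_+$ from $q(a,\cdot)$. These distances sum to $\delta$, and the one for $a^*$ vanishes.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:1}]
\textbf{Part 1.} We prove the upper bound. For $k_A=2$, the necessity of a CHSH violation can also be deduced from Ref.~\cite{Pironio}. The argument below covers every $k_A$.

By Lemma~\ref{lem:model}, the behaviour has a classical model and $\cACE\leq\qACE+\delta$. Choose the signs in $B=\sum_b\pm N^{a^*}_b$ and $B^{(a)}=\sum_b\pm N^a_b$ so that
\[
\ell_{a^*}=\mean{(M^0_{a^*}-M^1_{a^*})\otimes B},\qquad h_a=1-\mean{(M^0_a+M^1_a-\id)\otimes B^{(a)}}.
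\]
Normalization gives $M^0_{a^*}-M^1_{a^*}=\sum_{a\neq a^*}(M^1_a-M^0_a)$. With $A^{(a)}_x=2M^x_a-\id$ we obtain
\begin{equation}\label{eq:sumCHSH}
\ell_{a^*}-\sum_{a\neq a^*}h_a=\frac12\sum_{a\neq a^*}\Big[\mean{(A^{(a)}_0+A^{(a)}_1)\otimes B^{(a)}+(A^{(a)}_1-A^{(a)}_0)\otimes B}-2\Big].
\end{equation}
Each expectation value is a CHSH expression and is at most $S(\rho)$. Hence $\delta\leq(k_A-1)(S(\rho)-2)/4$.

\textbf{Part 2.} We prove the lower bound. Take observables for which the expression in Eq.~\eqref{eq:S} has a value $S>2$. The expression is invariant under three operations: negating all four observables; $A_0\leftrightarrow A_1$ together with $B_1\to-B_1$; and $B_0\leftrightarrow B_1$ together with $A_1\to-A_1$. We may thus assume $0\leq\mean{B_0}\leq\mean{B_1}$. The numbers $q_a=(1+\mean{B_a})/2$ then satisfy $\frac12\leq q_0\leq q_1$.

Let $\mathcal E$ be the binary experiment with $M^x_a=(\id+(-1)^aA_x)/2$ and $N^a_b=(\id+(-1)^bB_a)/2$. For any POVMs of this form, writing $\epsilon_a=(-1)^{b_a}$,
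\begin{equation}\label{eq:u}
4u_x(\{b_0\}\times\{b_1\})=2+\epsilon_0\mean{B_0}+\epsilon_1\mean{B_1}+\mean{A_x(\epsilon_0B_0-\epsilon_1B_1)}.
\end{equation}
In $\mathcal E$ we therefore have
\begin{equation}\label{eq:CH}
p(1|do(0))-u_0(\{1\}\times\{0\})-u_1(\{1\}\times\{1\})=\frac{S-2}{4}.
\end{equation}

Now let $k_A=2$ and $k_B\geq3$, and let $W$ be the set of nonzero outcomes. In a classical model, Lemma~\ref{lem:hall} gives $\mu(\lambda_0\neq0)\leq u_0(W\times\{0\})+u_1(W\times W)$. Also $\mu(\lambda_0=1)\geq p(0,1|1)$ and $\mu(\lambda_1=2)\geq p(1,2|0)$. Together these yield the classical bound
\begin{equation}\label{eq:ternary}
p(2|do(1))-p(2|do(0))\;\geq\;K:=p(1,2|0)+p(0,1|1)-u_0(W\times\{0\})-u_1(W\times W).
\end{equation}
Let the shared randomness choose among three strategies, with probabilities proportional to $1$, $q_1-q_0$ and $1-q_1$:
\begin{enumerate}
\item Run $\mathcal E$, but under treatment $0$ report the outcome $2$ in place of $1$.
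\item Alice outputs $a=1-x$. Bob outputs $0$ if $a=0$ and $2$ if $a=1$.
\item Alice outputs $a=1-x$. Bob outputs $1$ if $a=0$ and $2$ if $a=1$.
\end{enumerate}
In the first strategy $p(2|do(1))=p(1,2|0)=p(0,1|1)=0$. By Eq.~\eqref{eq:CH}, $K$ then exceeds the left side of Eq.~\eqref{eq:ternary} by $(S-2)/4$. In the other two strategies both sides equal $1$. In the mixture, both treatments have the do-distribution
\[
\frac{1}{2-q_0}\,(q_1,\;1-q_1,\;1-q_0)
\]
on the outcomes $0,1,2$, so $\qACE=0$. The behaviour has a classical model by Lemma~\ref{lem:model}, and
\[
\cACE\geq K=\frac{S-2}{4(2-q_0)}\geq\frac{S-2}{6}.
\]
If $k_A>2$, Alice never outputs the additional treatments, and under them Bob samples the same do-distribution. Eq.~\eqref{eq:ternary} still holds for every classical model of this behaviour. Letting $S\to S(\rho)$ completes the proof.
\end{proof}

\subsection{Proof of Result~\ref{res:2}}\label{app:2}
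Let $\Delta=p(0|do(0))-p(0|do(1))$, so that the ACE is $|\Delta|$. Balke and Pearl~\cite{Balke} showed that, over the classical models of a behaviour in the scenario $(2,2,2)$, $\Delta$ fills an interval. Its lower end is the largest of eight expressions. Four of them are $p(0,0|x)+p(1,1|x')-1$. The others are
\[
C=2p(0,0|0)+p(1,1|0)+p(0,1|1)+p(1,1|1)-2
\]
and its images under the relabellings $x\to1-x$ and $(a,b)\to(1-a,1-b)$. The upper end is obtained through $b\to1-b$.

\begin{proof}
\textbf{Part 1.} We reduce the problem to a Bell expression, as in Ref.~\cite{GMC}. With $A_x=M^x_0-M^x_1$ and $B_a=N^a_0-N^a_1$, expanding Eq.~\eqref{eq:quantum} gives
\begin{equation}\label{eq:I}
4(C-\Delta)=I+\mean{A_0}-\mean{B_0}-3,\qquad I=\mean{2A_0B_0+A_0B_1-A_1B_0+A_1B_1}.
\end{equation}
The first four Balke--Pearl bounds hold in every quantum experiment, by Eq.~\eqref{eq:natural}. Relabellings can be absorbed into the measurements. Hence
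\begin{equation}\label{eq:upper}
v(\rho)\leq\big(\sup(C-\Delta)\big)_+ .
\end{equation}
By linearity, shared randomness does not increase this supremum.

Conversely, suppose that $C>\Delta$ in some experiment. The deterministic strategy $a=x$, $b=a$ has $C=\Delta=1$, and the strategy $a=0$, $b=1-a$ has $C=\Delta=-1$. Mixing with one of them gives $\Delta=0$ and $C>0$. The behaviour has a classical model by Lemma~\ref{lem:model}, so this is a violation. Negating all observables preserves $I$ and reverses $\mean{A_0}-\mean{B_0}$. Therefore $I>3$ always suffices for a violation.

Note that $I=\tilde S+\mean{A_0B_0}$, where $\tilde S=\mean{A_0B_0+A_0B_1-A_1B_0+A_1B_1}$ is a CHSH expression. One of its four signed terms is at least $\tilde S/4$, and by the symmetries of CHSH we may take it to be $\mean{A_0B_0}$. Then $I\geq5\tilde S/4$, which proves the claim about $S(\rho)>12/5$.

\textbf{Part 2.} We maximize $I$ over qubit observables $A_x=\vec a_x\cdot\vec\sigma$ and $B_y=\vec b_y\cdot\vec\sigma$ with unit vectors. We have $I=\tr(H^TT)$, where
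\[
H=\vec a_0(2\vec b_0+\vec b_1)^T+\vec a_1(\vec b_1-\vec b_0)^T .
\]
This matrix has rank at most two. Call its two largest singular values $\kappa_1\geq\kappa_2$. By von Neumann's trace inequality, the maximum of $I$ over orthogonal transformations of each party's vectors is $t_1\kappa_1+t_2\kappa_2$.

Put $z=1+\vec a_0\cdot\vec a_1$, $z'=1-\vec b_0\cdot\vec b_1$ and $\bar z=\sqrt{zz'}$. Then
\[
\kappa_1^2+\kappa_2^2=9-2\bar z^2,\qquad
\kappa_1\kappa_2=3|\vec a_0\times\vec a_1||\vec b_0\times\vec b_1|=3\bar z\sqrt{(2-z)(2-z')}\leq3\bar z(2-\bar z).
\]
So $d=\kappa_1-\kappa_2$ satisfies $|3-2\bar z|\leq d\leq3$, and
\[
(\kappa_1+\kappa_2)^2=18-4\bar z^2-d^2\leq18-(3-d)^2-d^2=\tfrac{27}{2}-2\big(d-\tfrac32\big)^2 .
\]
For each $d\in[0,3]$, equality is attained at $z=z'=(3-d)/2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:Imax}
t_1\kappa_1+t_2\kappa_2=\frac{t_1+t_2}{2}(\kappa_1+\kappa_2)+\frac{t_1-t_2}{2}\,d
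\leq\frac34\Big(t_1-t_2+\sqrt{9t_1^2+6t_1t_2+9t_2^2}\Big).
\end{equation}
For $T\neq0$, equality holds at the point of the ellipse where $(d-\frac32)/(\kappa_1+\kappa_2)=(t_1-t_2)/(2t_1+2t_2)$. This ratio lies in $[0,\frac12]$, so $d\in[\frac32,3]$ and the bound is attained. Squaring shows that it exceeds $3$ exactly when Eq.~\eqref{eq:crit} holds. By Part 1, this condition is sufficient.

\textbf{Part 3.} Let both marginals be maximally mixed. The supremum in Eq.~\eqref{eq:upper} is attained at extremal observables, that is, at $\pm\id$ or at those of Part 2. We can write
\[
4(C-\Delta)=\tilde S-2-\mean{(\id-A_0)\otimes(\id+B_0)}.
\]
If some observable is $\pm\id$, then $\tilde S\leq2$ and hence $C\leq\Delta$. Otherwise all marginals vanish, so $\Delta=0$ and $C=(I-3)/4$. Eq.~\eqref{eq:Imax} then gives Eq.~\eqref{eq:value}.
\end{proof}

\subsection{Proof of Result~\ref{res:3}}\label{app:3}
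Case (ii) rests on two lemmas. The first supplies Bob's classical response. It combines a linear response with a deformed and reweighted version of Bell's hemisphere model~\cite{Bell}.

\begin{lemma}\label{lem:f}
If $t_1^2+t_2^2\leq1$, there is a random odd function $f$ from the unit sphere of $\mathbb R^3$ to $[-1,1]$, with $-f$ distributed as $f$, such that
\begin{equation}\label{eq:f}
\mathbb E[f(\vec n)f(\vec n')]\leq1-|T(\vec n-\vec n')|\qquad\text{for all unit vectors }\vec n,\vec n'.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=\max\{t_1^2,\frac12\}$, $\beta=1-\alpha$ and $\eta=\alpha-\beta=\alpha^2-\beta^2$. In a suitable orthonormal basis $T^TT\leq\Sigma:=\mathrm{diag}(\alpha,\beta,\beta)$, so it suffices to treat $T=\Sigma^{1/2}$. Let $\zeta$ be a uniform random sign. If $\beta=0$, take $f(\vec n)=\zeta n_1$ and use $1-n_1n_1'\geq|n_1-n_1'|$. From now on $\beta>0$.

\emph{The function.} For each $\vec n$, let $\vec m$ be the unit vector along $\Sigma^{-1/2}\vec n$. Then $\vec n=\Sigma^{1/2}\vec m/\sqrt\tau$, where $\tau=\beta+\eta m_1^2\in[\beta,\alpha]$. With $\vec\xi$ uniform on the sphere, let
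\begin{equation}
f(\vec n)=\begin{cases}\zeta n_1&\text{with probability }\eta/\alpha,\\[2pt]
\sqrt{F(\tau)}\,\sgn(\vec\xi\cdot\vec m)&\text{with probability }\beta/\alpha,\end{cases}
\qquad F(\tau)=\frac{\pi\alpha\beta}{2\tau}\,e^{\tau-1/2}.
\end{equation}
The same random choices are used for all $\vec n$. The function $\ln F$ is convex, and
\[
F(\beta)=\tfrac\pi4(1+\eta)e^{-\eta/2}\leq\tfrac\pi2e^{-1/2}<1,\qquad F(\alpha)=\tfrac\pi4(1-\eta)e^{\eta/2}\leq\tfrac\pi4 .
\]
Hence $|f|\leq1$.

\emph{Reduction.} Fix $\vec n,\vec n'$ and define
\begin{gather*}
c=\vec m\cdot\vec m',\qquad P=m_1m_1',\qquad U=m_1^2+m_1'^2,\qquad G=1-U-c^2+2cP,\\
w=\tfrac12(\tau+\tau'-1)=\tfrac\eta2(U-1).
\end{gather*}
Here $G\geq0$, since it is the Gram determinant of $\vec m$, $\vec m'$ and the first basis vector. The vectors $\vec y=T\vec n=\Sigma\vec m/\sqrt\tau$ and $\vec y'=T\vec n'$ have length less than $1$, and
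\[
|\vec y|^2=1-\frac{\alpha\beta}{\tau},\qquad\vec y\cdot\vec y'=\frac{\eta P+\beta^2c}{\sqrt{\tau\tau'}}.
\]
Since $\mathbb E[\sgn(\vec\xi\cdot\vec m)\sgn(\vec\xi\cdot\vec m')]=\frac2\pi\arcsin c$, we find
\[
\mathbb E[f(\vec n)f(\vec n')]=\frac{\eta P+\beta^2e^w\arcsin c}{\sqrt{\tau\tau'}}=\vec y\cdot\vec y'+\frac{\beta^2\Phi}{\sqrt{\tau\tau'}},\qquad\Phi:=e^w\arcsin c-c .
\]
Put $L=\sqrt{\tau\tau'}(1-\vec y\cdot\vec y')>0$ and $D=\sqrt{\tau\tau'}\,|\vec y-\vec y'|$. Using $\tau+\tau'=2\beta+\eta U$ and $\tau\tau'=\beta^2+\beta\eta U+\eta^2P^2$, we get
\[
L^2-D^2=\alpha\beta(\tau+\tau')-\tau\tau'+(\eta P+\beta^2c)^2=\beta^2(\alpha^2c^2+\eta G).
\]
Eq.~\eqref{eq:f} reads $\beta^2\Phi\leq L-D$, and is thus equivalent to
\begin{equation}\label{eq:goal}
\Phi\,(L+D)\leq\alpha^2c^2+\eta G .
\end{equation}
We may assume $\Phi>0$.

\emph{The case $c=-r\leq0$.} Here $\Phi\leq r(1-e^w)\leq-rw$, so $w<0$. Then $\tau+\tau'<1$, and $L+D\leq2L\leq2(\tau+\tau')\leq2$. From $4P\leq|\vec m+\vec m'|^2$ we have $2P\leq1-r$, and so $1-U=G+r^2+2rP\leq G+r$. It follows that
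\[
\Phi\,(L+D)\leq\eta r(1-U)\leq\eta(G+r^2)\leq\eta G+\alpha^2c^2 .
\]

\emph{The case $c>0$.} Put $s=\eta c\in[0,c]$, $\theta=\sqrt{1-c}$, $\theta'=\sqrt{1-s}$ and $g=(\arcsin c)/c$. The matrix $\vec m\vec m^T+\vec m'\vec m'^T$ has norm $1+c$. Hence $U\leq1+c$ and $\Phi\leq c\,(e^{s/2}g-1)$. Moreover, since $(m_1-m_1')^2\leq2(1-c)$,
\[
L\leq\tfrac12(\tau+\tau')-\eta P-\beta^2c=\beta+\tfrac\eta2(m_1-m_1')^2-\beta^2c\leq\alpha(1-\alpha c)=\tfrac\alpha2(\theta^2+\theta'^2).
\]
This gives $D^2\leq\alpha^2(1-\alpha c)^2-\alpha^2\beta^2c^2=\alpha^2\theta^2\theta'^2$, and so $L+D\leq\frac\alpha2(\theta+\theta')^2$. Because $c+s=2\alpha c$, Eq.~\eqref{eq:goal} follows once we show
\begin{equation}\label{eq:last}
(\theta+\theta')^2(e^{s/2}g-1)\leq c+s .
\end{equation}
For fixed $\theta\leq1$, the function $s\mapsto(\theta+\sqrt{1-s})e^{s/4}$ is nonincreasing. Thus $(\theta+\theta')^2e^{s/2}\leq(1+\theta)^2$. Also, $\varphi\leq2\tan(\varphi/2)$ at $\varphi=\arcsin c$ gives
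\[
g-1\leq\frac{c^2}{(1+\sqrt{1-c^2})^2}\leq\frac{c^2}{(1+\theta)^2}.
\]
Using $e^{-s/2}\geq1-s/2$ and $(1+\theta)^2\leq2(2-c)$, the left side of Eq.~\eqref{eq:last} is at most
\[
(1+\theta)^2\big(g-1+\tfrac s2\big)\leq c^2+s(2-c)=c+s-(1-c)(c-s)\leq c+s .\qedhere
\]
\end{proof}

The second lemma passes from pairs of treatments to arbitrary sets of them.

\begin{lemma}\label{lem:triangle}
Let $R$ be the radius of the smallest ball containing a finite nonempty subset of Euclidean space. The set contains three points, not necessarily distinct, whose mutual distances sum to at least $4R$.
\end{lemma}
\begin{proof}
We may assume that the ball is the unit ball. Its centre $0$ lies in the convex hull of the points on its boundary, and we use only these points. Choose $\vec y_1,\vec y_2$ with the smallest inner product $-c$. Then $c\in[0,1]$. Choose $\vec y_3$ with $\vec y_3\cdot(\vec y_1+\vec y_2)\leq0$. The pair $(\vec y_3\cdot\vec y_1,\vec y_3\cdot\vec y_2)$ lies in the triangle with vertices $(-c,-c)$, $(c,-c)$, $(-c,c)$. The sum of the distances is a concave function of this pair, so it is at least $2\sqrt{2+2c}+\sqrt{2-2c}$. This bound is concave in $c$ and equals $3\sqrt2$ at $c=0$ and $4$ at $c=1$.
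\end{proof}

\begin{proof}[Proof of Result~\ref{res:3}]
\textbf{Part 1.} We prove the lower bound. Take the experiment $\mathcal E$ of Appendix~\ref{app:1} and add a value $x=2$ that forces $a=1$. Such a dummy input was used in Ref.~\cite{VanH} to make the behaviour nonclassical. Here we place it so that the behaviour stays classical. In $\mathcal E$ we have $\ell_1\geq\frac12\mean{(A_0-A_1)B_1}$ and $h_0\leq1-\frac12\mean{(A_0+A_1)B_0}$. Since $S>2$, this gives $\ell_1>h_0\geq\ell_0$. The model of Lemma~\ref{lem:model} thus has $a^*=1$. It reproduces $p(b|do(1))$, and with it the data for $x=2$.

By Lemma~\ref{lem:hall} and Eq.~\eqref{eq:natural}, every classical model obeys the bound (see also Ref.~\cite{RR})
\[
p(1|do(1))-p(1|do(0))\geq p(1,1|2)-u_0(\{1\}\times\{0\})-u_1(\{1\}\times\{1\}).
\]
In our experiment the left side is $q_0-q_1$, and by Eq.~\eqref{eq:CH} the right side exceeds it by $(S-2)/4$. Consider the deterministic strategy with $b=a$, in which $a=0$ for $x=0,1$ and $a=1$ for $x=2$. It makes both sides equal to $1$. Mixing it in with relative weight $q_1-q_0\leq\frac12$ gives $\qACE=0$ and $\cACE\geq(S-2)/6$. Further instrument values copy $x=0$, and further treatments are handled as in Appendix~\ref{app:1}.

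In the remaining parts we assume $S(\rho)=2$. We construct a classical model that reproduces both the behaviour and the do-probabilities, which implies $v(\rho)=0$. Such models can be mixed, so we may ignore shared randomness.

\textbf{Part 2.} In case (i), let $A_x$ and $B_a$ be the observables of the experiment. Since $S(\rho)=2$, there is a number $\gamma$ with
\[
|\mean{A(B_0+B_1)}|-1\leq\gamma\leq1-|\mean{A'(B_0-B_1)}|\qquad\text{for all }A,A'\in\{\id,A_0,A_1,\dots\}.
\]
Define $4\mu(b_0,b_1)=1+\epsilon_0\mean{B_0}+\epsilon_1\mean{B_1}+\epsilon_0\epsilon_1\gamma$. Taking $A=A'=\id$ shows that $\mu\geq0$, and $\mu$ has the correct marginals. By Eq.~\eqref{eq:u},
\[
4\big[u_x(\{b_0\}\times\{b_1\})-\mu(b_0,b_1)\big]=1-\epsilon_0\epsilon_1\gamma+\mean{A_x(\epsilon_0B_0-\epsilon_1B_1)}\geq0 .
\]
For the other boxes, the condition of Lemma~\ref{lem:hall} follows from Eq.~\eqref{eq:natural}.

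\textbf{Part 3.} In case (ii), the Horodecki criterion gives $t_1^2+t_2^2\leq1$. Every two-outcome qubit POVM is a mixture of constant and rank-one projective measurements, so we may assume that each of Bob's measurements is of one of these two kinds. If it is constant, let $\lambda_a$ be its value. If $N^a_b=(\id+(-1)^b\vec n_a\cdot\vec\sigma)/2$, let $(-1)^{\lambda_a}$ have mean $f(\vec n_a)$, with $f$ from Lemma~\ref{lem:f}. Given $f$, these signs are drawn independently. Each is unbiased, so the do-probabilities are correct because $\rho_B=\id/2$.

We check Lemma~\ref{lem:hall} for a value $x$ and a box $V$. Each $E_a=\sum_{b\in V_a}N^a_b$ is $0$, $\id$ or a projector $(\id+\vec e_a\cdot\vec\sigma)/2$ with $\vec e_a=\pm\vec n_a$. If some $E_a=0$, then $\mu(V)=0$. If all $E_a=\id$, then $u_x(V)=1$. In the remaining case, let $J$ be the set of $a$ for which $E_a$ has rank one. Let $R$ and $\vec y$ be the radius and the centre of the smallest ball containing the points $T\vec e_a$, $a\in J$.

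Replacing each $E_a=\id$ by one of the rank-one projectors can only lower $u_x(V)=\sum_a\mean{M^x_a\otimes E_a}$, and it defines $\vec e_a$ for all $a$. Write $M^x_a=w_a(\id+\vec r_a\cdot\vec\sigma)$, with $w_a\geq0$, $|\vec r_a|\leq1$, $\sum_aw_a=1$ and $\sum_aw_a\vec r_a=0$. As $\rho_B=\id/2$,
\begin{equation}\label{eq:ulow}
u_x(V)\geq\frac12+\frac12\sum_aw_a\,\vec r_a\cdot(T\vec e_a-\vec y)\geq\frac{1-R}{2}.
\end{equation}

For $a\in J$, put $Z_a=1$ if $\lambda_a\in V_a$ and $Z_a=-1$ otherwise. Since $f$ is odd, $Z_a$ has conditional mean $f(\vec e_a)$. Eq.~\eqref{eq:f} then gives
\[
\Pr(Z_a\neq Z_{a'})\geq\tfrac12|T\vec e_a-T\vec e_{a'}|.
\]
The probability that three signs are not all equal is half the sum of their three pairwise probabilities of disagreement. By Lemma~\ref{lem:triangle}, the $Z_a$ therefore fail to be all equal with probability at least $R$. Their joint law is invariant under a global change of sign. Hence $\mu(V)=\Pr(\text{all }Z_a=1)\leq(1-R)/2$, and Eq.~\eqref{eq:ulow} gives $\mu(V)\leq u_x(V)$.
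\end{proof}

\subsection{Proof of Result~\ref{res:4}}\label{app:4}
We use the result of V\'ertesi and Brunner~\cite{VB} in the form given by Yu and Oh (Ref.~\cite{YuOh}, Eq.~(9) with $d=3$). There are a two-qutrit state with positive partial transpose, two-outcome measurements $\{M^x_a\}_a$ for $x=0,1,2$, a three-outcome measurement $\{N^0_b\}_b$ and a two-outcome measurement $\{N^1_b\}_b$ such that
\[
\omega:=\mean{M^0_0\otimes N^1_0}-\sum_{x=1}^2\mean{M^x_1\otimes N^1_0}-\sum_{x=0}^2\mean{M^x_0\otimes N^0_x}>0 .
\]

\begin{proof}
Use these measurements in an instrumental experiment, and let $x=3$ force $a=0$. With $V^x=\{x\}\times\{0\}$ we have $\omega=p(0|do(1))-\sum_{x=0}^2u_x(V^x)$. The boxes $V^x$ partition the event $\lambda_1=0$, so every classical model obeys
\begin{equation}\label{eq:ppt}
p(0|do(0))-p(0|do(1))\geq p(0,0|3)-\sum_{x=0}^2u_x(V^x).
\end{equation}
In the quantum experiment, the right side exceeds the left side by $\omega$.

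For a distribution $\mu$ on $\{0,1,2\}^2$, define a classical strategy as follows. For $x=3$ Alice outputs $0$. For $x\leq2$ she outputs $1$ if $\lambda_0=x$ and $\lambda_1\neq0$, outputs $0$ if $\lambda_0\neq x$ and $\lambda_1=0$, and otherwise tosses a fair coin. Then $u_x(V^x)=\mu(x,0)$, so Eq.~\eqref{eq:ppt} is an equality.

Run the quantum experiment with a small probability $\varepsilon$, and this strategy otherwise. Choose for $\mu$ the product distribution that makes both do-distributions of the mixture uniform. It exists for $\varepsilon\leq\frac13$ and tends to the uniform distribution $\mu_0$ as $\varepsilon\to0$. The mixture has $\qACE=0$, and the right side of Eq.~\eqref{eq:ppt} equals $\varepsilon\omega>0$.

It remains to find a classical model of its behaviour. At $\varepsilon=0$, for $x\leq2$,
\[
u_x(V)-\mu_0(V)=\Pr(a=0,\lambda_0\in V_0,\lambda_1\notin V_1)+\Pr(a=1,\lambda_0\notin V_0,\lambda_1\in V_1).
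\]
The first term vanishes only if $V_1$ is the full set, or if $V_0=\{x\}$ and $0\in V_1$. The second vanishes only if $V_0$ is the full set, or if $V_1=\{0\}$ and $x\in V_0$. The inequalities of Lemma~\ref{lem:hall} are therefore strict, except for the full box and for $V^x$.

For small $\varepsilon>0$, use the behaviour of the mixture to define
\[
\mu'(x,0)=u_x(V^x),\qquad\mu'(x,1)=\mu'(x,2)=\tfrac12\big[\tfrac13-\mu'(x,0)\big],\qquad x=0,1,2 .
\]
This distribution tends to $\mu_0$, so the strict inequalities persist. The two exceptional ones hold by construction. The data for $x=3$ are reproduced because $\lambda_0$ is uniform under $\mu'$. By Lemma~\ref{lem:hall} the behaviour has a classical model, and $\cACE\geq\varepsilon\omega>0=\qACE$.
\end{proof}

\end{document}
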